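\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[a4paper, total={6.3in, 8.8in}]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PC}{\mathcal{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DC}{\mathcal{D}}
\newcommand{\EC}{\mathcal{E}}
\newcommand{\AC}{\mathcal{A}}
\newcommand{\WL}{W_{2,\sigma}^{\mathrm{LOT}}}
\newcommand{\Wh}{\widehat{W}}

\title{Sharp Uniform Embedding Guarantees via Sampled Linearized Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Euclidean embedding of probability measures on $\R^d$ that evaluates gradients of input-convex neural networks (ICNNs) at $n$ samples of a reference measure. Mahan, Moosm\"uller and Cloninger bounded its error for one fixed pair of shifts and scalings of a measure with a Lipschitz transport map. We remove the Lipschitz hypothesis and show that a single sample serves all measures in the unit ball and all $1$-Lipschitz networks, including networks trained on that sample. For references that include every log-concave density, the uniform sampling error is of exact order $n^{-1/(d+1)}$ when $d\ge2$. At larger distances $t$ it falls to $(nt)^{-1/d}$, which is the exact order for $d\geq3$ and is correct up to a logarithm for $d=2$. We also show that, between well separated measures, perturbations of shifts and scalings of size $\gamma$ cost $\gamma^{2/3}$ for isotropic log-concave references, and that this exponent is optimal. As an application, sampling preserves the linear separability of arbitrary classes with a positive margin.
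\end{abstract}

\section{Introduction}

We consider the problem of representing probability measures on $\R^d$ by finite vectors whose Euclidean distances reflect the Wasserstein-2 distance $W_2$. Such vectors allow standard classifiers to be applied to data sets in which each item is a point cloud, such as the cells of one patient. Linear optimal transport (LOT) \cite{Wang2013} represents a measure $\nu$ by the optimal transport map $T_\sigma^\nu$ from a reference measure $\sigma$. Mahan, Moosm\"uller and Cloninger \cite{MMC} make this representation finite. They approximate $T_\sigma^\nu$ by the gradient of an ICNN $\psi$, draw $X_1,\dots,X_n\sim\sigma$, and keep the vector $(\nabla\psi(X_k))_{k\le n}$.

Their main theorem concerns a template $\mu$ for which $T_\sigma^\mu$ is $\beta$-Lipschitz, and two shifts and scalings of $\mu$ of size at most $R$. It asserts the existence of two ICNNs whose sampled distance differs from $W_2$ by at most
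\begin{equation}\label{eq:old}
8\beta\epsilon+\frac{(4\beta\epsilon+R)^2}{R}\sqrt{\frac{\log(2/\delta)}{2n}}
\end{equation}
with probability $1-\delta$. The measures and the networks are fixed before the sample is drawn. A classifier needs more, because it must handle entire classes of measures, and its networks may have been fitted to the same sample.

Our main result, Theorem \ref{thm:main}, improves this theorem in three ways.
\begin{enumerate}
\item For one template, the rate in \eqref{eq:old} holds with no regularity assumption, with a single ICNN, and for all shifts and scalings at once.
\item One sample works simultaneously for \emph{all} measures in the unit ball and \emph{all} $1$-Lipschitz ICNNs, of any size. For $d\ge3$ the sampling error at distance $t$ is at most of order
\[
\min\{n^{-1/(d+1)},\,(nt)^{-1/d}\}.
\]
For $d=2$ the second entry carries a logarithm.
\item The two measures may come from different templates at distance $\gamma$. For isotropic log-concave references this costs at most a multiple of $\min\{\gamma^{1/3},\gamma^{2/3}/W_2\}$. The exponents given in \cite{MMC} lie between $2/15$ and $1/2$.
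\end{enumerate}
The second item is the principal contribution, and the other two have short proofs. Section \ref{sec:lower} shows that both entries of the minimum are attained, and that no choice of $n$ points improves on $n^{-1/(d+1)}$. As in \cite{MMC}, the accuracy of the networks is a parameter of the bound, and we do not analyze the training algorithm.

\subsection{Related Work}

The isometry of LOT on shifts and scalings, its behavior under perturbations, and the resulting separability of classes are developed in \cite{MC,Khurana}. Besides \cite{MMC}, the closest work is that of Cloninger, Hamm, Khurana and Moosm\"uller \cite{Wassmap}, who bound the error of an empirical LOT distance for a given pair of measures. Cazelles, Pauwels and Portales \cite{CPP} treat nonsmooth maps, but study the different problem of estimating a map from samples. We know of no earlier sharp bound for sampled LOT distances that is uniform in the measures.

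The comparison of LOT distances with $W_2$ is a question of stability of transport maps. The exponents $2/15$ \cite{MDC} and $1/6$ \cite{DM} were recently improved to the optimal value $1/3$, first for uniform references on convex bodies \cite{OpenAI} and then for log-concave ones. See Ruan \cite{Ruan} and Wang and Wang \cite{WW}, who also describe related work of Letrouit and Manole. Combining these results with the triangle inequality gives a perturbation cost of $\gamma^{1/3}$. We obtain $\gamma^{2/3}$ by combining \cite{WW} with an elementary identity.

Our sampling argument borrows three ideas. Zaj\'{\i}\v{c}ek \cite{Zajicek} covers the singular set of a convex function by graphs of differences of convex functions, and we use a quantitative form of this device for all level sets of its partial derivatives. We count the graphs with Bronshtein's entropy bound \cite{Bronshtein}. We then chain over exceptional sets in the way that Kur, Dagan and Rakhlin \cite{KDR} and Han \cite{Han} do for classes of sets. Our lower bound for arbitrary points adapts the cap argument of Schmidt \cite{Schmidt}.

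\section{Background: Optimal Transport and Sampling}

Write $|\cdot|$ for the Euclidean norm and $B_R$ for the closed ball of radius $R$ about the origin. Let $\PC_2(\R^d)$ be the set of probability measures with finite second moment. The quantity $W_2(\mu,\nu)^2$ is the minimum of $\int|x-y|^2d\pi$ over couplings $\pi$ of $\mu$ and $\nu$.

Throughout, $\sigma\in\PC_2(\R^d)$ has a density and $\|f\|_\sigma^2=\int|f|^2d\sigma$. By Brenier's theorem \cite{Brenier}, for each $\nu\in\PC_2(\R^d)$ exactly one gradient of a convex function, up to $\sigma$-null sets, pushes $\sigma$ to $\nu$. This is the optimal map $T_\sigma^\nu$. If $\nu$ is supported in a compact convex set $K$, the convex function can be taken finite on $\R^d$ with all subgradients in $K$.

\subsection{Linearization Error under Shifts and Scalings}

Set $\WL(\nu_1,\nu_2)=\|T_\sigma^{\nu_1}-T_\sigma^{\nu_2}\|_\sigma$. The two maps define a coupling, so $\WL\ge W_2$. Let $\EC$ be the set of maps $g(x)=cx+a$ with $c\ge0$ and $a\in\R^d$. The following identity reduces to the isometry theorem of \cite{MC} when $\mu_1=\mu_2$.

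\begin{lemma}\label{lem:defect}
Let $\mu_i\in\PC_2(\R^d)$, let $g_i(x)=c_ix+a_i$ belong to $\EC$, and let $\nu_i=g_{i\sharp}\mu_i$ for $i=1,2$. Then
\[
\WL(\nu_1,\nu_2)^2-W_2(\nu_1,\nu_2)^2=c_1c_2\big(\WL(\mu_1,\mu_2)^2-W_2(\mu_1,\mu_2)^2\big).
\]
\end{lemma}

\begin{proof}
If $c_1c_2=0$, one of the $\nu_i$ is a point mass. There is then only one coupling, and both sides vanish. Otherwise let $\pi_0=(T_\sigma^{\mu_1},T_\sigma^{\mu_2})_\sharp\sigma$. Expanding the squares gives
\[
\WL(\mu_1,\mu_2)^2-W_2(\mu_1,\mu_2)^2=2\sup_\pi\int\langle x,y\rangle\,d(\pi-\pi_0),
\]
where $\pi$ ranges over couplings of $\mu_1$ and $\mu_2$. The map $g_i\circ T_\sigma^{\mu_i}$ is the gradient of a convex function, so it equals $T_\sigma^{\nu_i}$. Also, $g_1\times g_2$ induces a bijection between the two sets of couplings. The corresponding formula for $\nu_1,\nu_2$ is therefore obtained by replacing $\langle x,y\rangle$ with $\langle g_1(x),g_2(y)\rangle$. This differs from $c_1c_2\langle x,y\rangle$ by a function of $x$ plus a function of $y$, and these integrate to zero against $\pi-\pi_0$.
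\end{proof}

\subsection{Empirical Averages}

Let $X_1,\dots,X_n$ be independent with law $\sigma$, and let $\delta\in(0,1)$. Write
\[
\sigma h=\int h\,d\sigma,\qquad \sigma_nh=\frac1n\sum_{k=1}^nh(X_k),\qquad \|f\|_n^2=\sigma_n|f|^2 .
\]
We use two standard inequalities; see \cite{BLM}. If $h_1,\dots,h_N$ are bounded by $2$ in absolute value and $\sigma h_i^2\le v$, then Bernstein's inequality gives, with an absolute constant $C$,
\begin{equation}\label{eq:bern}
\E\max_i|(\sigma_n-\sigma)h_i|\le C\Big(\sqrt{\frac{v\log(2N)}{n}}+\frac{\log(2N)}{n}\Big).
\end{equation}
Next, let $Z=\sup_h|(\sigma_n-\sigma)h|$, where $h$ runs over a countable family of $[0,1]$-valued functions with $\sigma h^2\le v$. Bousquet's inequality \cite{Bousquet} implies that, with probability at least $1-e^{-u}$,
\begin{equation}\label{eq:bous}
Z\le2\,\E Z+\sqrt{\frac{2vu}{n}}+\frac{4u}{3n}.
\end{equation}
To pass from squared norms to norms, observe that for $s,t\ge0$, $b>0$ and $A\ge1$,
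\begin{equation}\label{eq:root}
|s^2-t^2|\le A(tb+b^2)\quad\Longrightarrow\quad|s-t|\le2Ab.
\end{equation}
Indeed, divide by $t$ if $t\ge b$, and use $|s-t|^2\le|s^2-t^2|$ otherwise.

For one fixed $f$ with values in $[0,1]$, apply \eqref{eq:bous} to $h=f^2$, with $v=\|f\|_\sigma^2$ and $\E Z\le\|f\|_\sigma/\sqrt n$. By \eqref{eq:root}, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:single}
\big|\|f\|_n-\|f\|_\sigma\big|\le C\sqrt{\log(2/\delta)/n},
\end{equation}
where $C$ is absolute.

\section{Input-Convex Neural Networks and Their Gradients}

An ICNN \cite{Amos} computes $z_{i+1}=\varrho_i(U_ix+V_iz_i+b_i)$, starting from $z_0=0$, and outputs its last layer. The matrices $V_i$ have nonnegative entries, and the activations $\varrho_i$ are convex and nondecreasing. The output is therefore convex in $x$.

Let $\CC_R$ be the set of convex $R$-Lipschitz functions on $\R^d$. Where $\psi\in\CC_R$ is not differentiable, $\nabla\psi$ denotes an arbitrary subgradient. Our results hold for every such choice. We will use the following fact \cite[Theorem 24.5]{Rock}.

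\begin{lemma}\label{lem:rock}
Let finite convex functions $\psi_m$ on $\R^d$ converge pointwise to a finite function $\varphi$. Then $\nabla\psi_m(x)\to\nabla\varphi(x)$ wherever $\varphi$ is differentiable, for every choice of subgradients. In particular, if all $\psi_m$ lie in $\CC_R$, then $\|\nabla\psi_m-\nabla\varphi\|_\sigma\to0$.
\end{lemma}

The next statement is essentially contained in \cite{Chen,Huang}. We give the proof because we need the constraint on the slopes.

\begin{proposition}\label{prop:icnn}
Let $\varphi:\R^d\to\R$ be convex, with all subgradients in a compact convex set $K$. There are ICNNs $\psi_m$, with ReLU hidden layers, a linear output layer and all subgradients in $K$, that converge pointwise to $\varphi$. Lemma \ref{lem:rock} applies to them.
\end{proposition}

\begin{proof}
Let $\ell_1,\ell_2,\dots$ be supporting affine functions of $\varphi$ at a dense sequence of points. The functions $\psi_m=\max_{i\le m}\ell_i$ have subgradients in $K$ and converge to $\varphi$. With $z_0=0$ and $z_i=(z_{i-1}+\ell_i-\ell_{i+1})_+$, induction gives $z_i=\psi_{i+1}-\ell_{i+1}$. Hence $\psi_m=z_{m-1}+\ell_m$ is an ICNN.
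\end{proof}

Thus every transport map into $B_R$ is approximated by gradients of ICNNs in $\CC_R$. We now study the sampling of the whole class $\CC_R$, under the assumption
\begin{equation}\tag{A}\label{eq:A}
d\ge2,\quad\text{and the density of $\sigma$ is at most $M(1+|x|)^{-q}$ for some $M$ and some $q>d$.}
\end{equation}
All log-concave densities, including the Gaussian, satisfy this bound, as do all bounded densities with bounded support. For the rest of this section we assume \eqref{eq:A}, and $C$ denotes constants that depend only on $d,M,q$.

\subsection{Staircase Approximation of Convex Gradients}

We replace each gradient by a step function whose jumps lie on a few hypersurfaces. Moving these hypersurfaces slightly changes the step function only on a small set, which suggests the following notion.

\begin{definition}
Let $(h_\theta)_{\theta\in\Theta}$ be a countable family of Borel maps on $\R^d$. A \textnormal{$p$-partition} is a partition of $\Theta$ in which each part has an exceptional Borel set, of $\sigma$-measure at most $p$, outside which all maps of that part coincide. The family has \textnormal{complexity at most $A$} if, for every $p>0$, it has a $p$-partition with at most $\exp(Ap^{-(d-1)/2})$ parts.
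\end{definition}

A pointwise Borel function of $r$ families of complexity at most $A$ has complexity at most $r^{(d+1)/2}A$. To see this, take the common refinement of $(p/r)$-partitions.

Fix a countable set $\DC$ of differentiable functions that is dense in $\{\varphi\in\CC_1:\varphi(0)=0\}$ for locally uniform convergence. Such a subset exists by mollification and separability.

\begin{lemma}\label{lem:stair}
For every integer $m\ge0$ there is a family of vector fields $(Q_m\varphi)_{\varphi\in\DC}$ of complexity at most $C2^{md}$ such that $|Q_m\varphi-\nabla\varphi|\le2^{-m}$ everywhere.
\end{lemma}

\begin{proof}
\emph{Construction on a cube.} Let $\Omega_0=(-1,1]^d$ and $N=\lceil\sqrt d\,\rceil2^m$. Let $\varphi\in\CC_1$ be differentiable with $\varphi(0)=0$. Single out one coordinate and write $x=(y,z)$ with $z\in\R$. For $y\in[-1,1]^{d-1}$ define
\begin{align*}
G_j(y)&=\max_{|z|\le1}\big(jz/N-\varphi(y,z)\big), &&-N\le j\le N,\\
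h_j(y)&=N\big(G_{j+1}(y)-G_j(y)\big), &&-N\le j<N.
\end{align*}
Each $-G_j$ is a partial minimum of a convex function, so it is convex. It is also $1$-Lipschitz and bounded by $1+\sqrt d$.

Let $z_j$ be a maximizer in $G_j(y)$. Testing $G_{j+1}$ with $z_j$, and $G_j$ with $z_{j+1}$, gives $z_j\le h_j(y)\le z_{j+1}$. The function $\partial_z\varphi(y,\cdot)$ is nondecreasing. For $z\in(-1,1]$, the optimality of $z_j$ and $z_{j+1}$ therefore yields
\begin{equation}\label{eq:sandwich}
z>h_j(y)\ \Rightarrow\ \partial_z\varphi(y,z)\ge\frac jN,\qquad
z\le h_j(y)\ \Rightarrow\ \partial_z\varphi(y,z)\le\frac{j+1}N.
\end{equation}
Let $r(x)$ count the indices $j$ with $z>h_j(y)$. The largest counted index, if there is one, is at least $r(x)-N-1$. The smallest uncounted index, if there is one, is at most $r(x)-N$. By \eqref{eq:sandwich} and $|\partial_z\varphi|\le1$, the number $-1+r(x)/N$ is within $1/N$ of $\partial_z\varphi(x)$. Doing this for each coordinate gives a field $Q[\varphi]$ on $\Omega_0$ within $\sqrt d/N\le2^{-m}$ of $\nabla\varphi$.

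\emph{Counting.} Bronshtein's theorem \cite{Bronshtein} states that the convex $1$-Lipschitz functions on $[-1,1]^{d-1}$ bounded by $1+\sqrt d$ can be divided into at most $\exp(C\eta^{-(d-1)/2})$ sets of uniform diameter at most $\eta$. Group the functions $\varphi$ according to the sets that contain their $d(2N+1)$ functions $-G_j$.

Within one group, each $h_j$ varies by at most $2N\eta$. Fix a member of the group. All the fields $Q[\varphi]$ of the group agree outside its $2Nd$ slabs $\{|z-h_j(y)|\le2N\eta\}$, which have total volume at most $CN^2\eta$. Choosing $\eta=p/(CN^2)$ gives exceptional sets of volume at most $p$. The logarithm of the number of groups is then at most
\begin{equation}\label{eq:count}
CN(N^2/p)^{(d-1)/2}\le C2^{md}p^{-(d-1)/2}.
\end{equation}
When $p\ge2^d$ a single group suffices.

\emph{Extension to $\R^d$.} For $l\ge1$ let $\Omega_l=2^l\Omega_0\setminus2^{l-1}\Omega_0$. For $l\geq0$ put $\varphi_l(x)=2^{-l}\varphi(2^lx)$, and define $Q_m\varphi(x)=Q[\varphi_l](2^{-l}x)$ on $\Omega_l$. This field is within $2^{-m}$ of $\nabla\varphi$.

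By \eqref{eq:A}, a set $E\subset\Omega_0$ of volume $p_l$ satisfies $\sigma(2^lE\cap\Omega_l)\le C2^{-l(q-d)}p_l$. Group the functions $\varphi_l$ as above with $p_l=p\,2^{l(q-d)/2}/C'$. For $C'$ large, the exceptional sets have total $\sigma$-measure at most $p$. Only finitely many of these partitions are nontrivial. By \eqref{eq:count}, the logarithm of the size of their common refinement is at most
\[
C2^{md}\sum_{l\geq0}p_l^{-(d-1)/2}\le C2^{md}p^{-(d-1)/2}.\qedhere
\]
\end{proof}

\subsection{Uniform Sampling of Convex Gradients}

We first bound the empirical process of a family of given complexity.

\begin{lemma}\label{lem:chain}
Let $(h_\theta)$ be a real-valued family of complexity at most $C_0A$, with $|h_\theta|\le1$ and $\sigma(h_\theta\ne0)\le p_0$. Assume that $p_0^{(d-1)/2}\le A\le np_0^{(d+1)/2}$, and put $p_i=2^{-i}p_0$. Then
\[
\E\sup_\theta|(\sigma_n-\sigma)h_\theta|\le C\sqrt{\frac An}\sum_{i\ge0:\ A\le np_i^{(d+1)/2}}p_i^{(3-d)/4},
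\]
where $C$ depends only on $d$ and $C_0$. The value $p_0>1$ is allowed.
\end{lemma}

\begin{proof}
Let $I$ be the last index in the sum, and let $H_i=Ap_i^{-(d-1)/2}$. Then $1\le H_i\le np_i$ for $i\le I$, and $np_I\le CH_I$ by the maximality of $I$. For each $i\leq I$ take a $p_i$-partition with at most $e^{C_0H_i}$ parts, and pick one function from each part. Let $h_\theta^i$ be the function picked from the part of $\theta$, so that
\[
h_\theta=h_\theta^0+\sum_{i=1}^I(h_\theta^i-h_\theta^{i-1})+(h_\theta-h_\theta^I).
\]
For $0\le i\le I$, the term of index $i$ ranges over at most $e^{2C_0H_i}$ functions. Each is bounded by $2$ and vanishes outside a set of measure at most $3p_i$. By \eqref{eq:bern} and $H_i\le np_i$, this term contributes at most $C\sqrt{p_iH_i/n}$.

The last term is bounded by $2\cdot\mathbf 1_E$, where $E$ is the exceptional set of the part of $\theta$ at level $I$. It contributes at most
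\[
4p_I+2\,\E\max_E|(\sigma_n-\sigma)\mathbf 1_E|\le C\sqrt{p_IH_I/n}.
\]
Since $p_iH_i=Ap_i^{(3-d)/2}$, the lemma follows.
\end{proof}

Let $L_n=1$ if $d\ge3$ and $L_n=\log(en)$ if $d=2$. Define
\begin{equation}\label{eq:omega}
\omega_n(t)=\min\big\{n^{-1/(d+1)},\ L_n(nt)^{-1/d}\big\},\qquad\omega_n(0)=n^{-1/(d+1)}.
\end{equation}
This function is nonincreasing and satisfies
\begin{equation}\label{eq:omegaprop}
\omega_n(t/2)\le2\omega_n(t),\qquad\max\{t,\omega_n(t)\}\ge n^{-1/(d+1)}.
\end{equation}

\begin{proposition}\label{prop:uniform}
Assume \eqref{eq:A}. With probability at least $1-\delta$, for all $R>0$ and all $\varphi,\psi\in\CC_R$,
\[
\big|\|\nabla\varphi-\nabla\psi\|_n-\|\nabla\varphi-\nabla\psi\|_\sigma\big|
\le CR\left(\omega_n\Big(\frac{\|\nabla\varphi-\nabla\psi\|_\sigma}{R}\Big)+\sqrt{\frac{\log(2/\delta)}n}\right).
\]
\end{proposition}

\begin{proof}
By homogeneity we may take $R=1$. Until Step 4, let $\varphi,\psi\in\DC$ and set
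\[
f=\tfrac12|\nabla\varphi-\nabla\psi|\in[0,1],\qquad f_m=\tfrac12|Q_m\varphi-Q_m\psi|.
\]
Then $|f_m-f|\le2^{-m}$, and the family of all $f_m$ has complexity at most $C2^{md}$. For $n^{-1/(d+1)}\le D\le1$, let $Z(D)$ be the supremum of $|(\sigma_n-\sigma)f^2|$ over pairs with $\|f\|_\sigma\le D$. Steps 1 and 2 concern these pairs and show that
\begin{equation}\label{eq:EZ}
\E Z(D)\le CD\,\omega_n(D).
\end{equation}

\emph{Step 1: decomposition by size and precision.} For $j\ge0$ let $s=2^{-j}$ and
\[
\chi_j(v)=\min\{v,s\}^2-\min\{v,s/2\}^2,\qquad v\geq0.
\]
Then $f^2=\sum_j\chi_j(f)$. The function $\chi_j$ is $2s$-Lipschitz, is bounded by $s^2$, and vanishes on $[0,s/2]$.

Fix $j$ and put $p_0=(8D/s)^2$, so that $\sigma(f>s/4)\le p_0$. Let $m^*$ be the largest integer with $2^{m^*d}\le np_0^{(d+1)/2}$. Since $nD^{d+1}\ge1$, we have $m^*\ge j+3$. Write
\begin{equation}\label{eq:telescope}
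\chi_j(f)=\chi_j(f_{j+3})+\sum_{m=j+4}^{m^*}\big(\chi_j(f_m)-\chi_j(f_{m-1})\big)+r.
\end{equation}
Since $2^{-m^*}\le s/8$, the remainder satisfies
\[
|r|\le\bar r:=2s2^{-m^*}\mathbf 1\{f_{m^*}>3s/8\},\qquad\text{so}\qquad
|(\sigma_n-\sigma)r|\le2\sigma\bar r+|(\sigma_n-\sigma)\bar r|.
\]
Assign level $j+3$ to the first term of \eqref{eq:telescope}, level $m$ to the $m$-th difference, and level $m^*$ to $\bar r$. A function of level $m$ is bounded by $8s2^{-m}$ and vanishes outside $\{f>s/4\}$. It ranges over a family of complexity at most $C2^{md}$.

\emph{Step 2: summation.} For $j+3\le m\le m^*$ we have $p_0^{(d-1)/2}\le2^{md}\le np_0^{(d+1)/2}$, where the first inequality uses $D\le1$. Apply Lemma \ref{lem:chain} at each level with $A=2^{md}$ and exchange the sums:
\[
\E\sup|(\sigma_n-\sigma)\chi_j(f)|\le4s2^{-m^*}p_0+\frac{Cs}{\sqrt n}\sum_{i\ge0}p_i^{(3-d)/4}
\sum_{\substack{m\ge j+3\\2^{md}\le np_i^{(d+1)/2}}}2^{m(d/2-1)}.
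\]
The inner sum is at most $C\kappa_j\big(np_i^{(d+1)/2}\big)^{1/2-1/d}$. For $d\ge3$ it is geometric and we take $\kappa_j=1$. For $d=2$ its terms equal $1$ and we take
\[
\kappa_j=m^*-j-2\le C\big(j+\log(enD^3)\big).
\]
The total exponent of $p_i$ is $\frac{3-d}4+\frac{d+1}2\big(\frac12-\frac1d\big)=\frac{d-1}{2d}>0$, so the sum over $i$ is geometric. Moreover $2^{-m^*}\le2\big(np_0^{(d+1)/2}\big)^{-1/d}$. Hence
\[
\E\sup|(\sigma_n-\sigma)\chi_j(f)|\le C\kappa_j\,s\,n^{-1/d}p_0^{(d-1)/(2d)}\le C\kappa_j2^{-j/d}D(nD)^{-1/d}.
\]
Summing over $j$ gives $\E Z(D)\le CD(nD)^{-1/d}$, with an extra factor $\log(enD^3)$ when $d=2$. With $\Lambda=nD^{d+1}\in[1,n]$ we have $(nD)^{-1/d}=n^{-1/(d+1)}\Lambda^{-1/(d(d+1))}$. As $\Lambda^{-1/6}\log(e\Lambda)$ is bounded, \eqref{eq:EZ} follows in both cases.

\emph{Step 3: all distances at once.} Let $D_i=2^{-i}$, $0\le i\le I$, be the powers of two in $[n^{-1/(d+1)},1]$, and let $u=\log(2/\delta)$. Apply \eqref{eq:bous} to $Z(D_i)$ with $v=D_i^2$ and with $u+i$ in place of $u$. Outside an event of probability at most $\sum_ie^{-u-i}\le\delta$, every $i\le I$ satisfies
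\[
Z(D_i)\le C\Big(D_i\omega_n(D_i)+D_i\sqrt{\frac{u+i}n}+\frac{u+i}n\Big).
\]
Here $\sqrt{i/n}\le C(nD_i)^{-1/d}\le C\omega_n(D_i)$.

Given a pair, let $t=\|f\|_\sigma$ and $b=\omega_n(t)+\sqrt{u/n}$. Take the largest $i\le I$ with $t\le D_i$. Then $\omega_n(D_i)\le\omega_n(t)$, and \eqref{eq:omegaprop} gives
\[
D_i\le2\max\{t,n^{-1/(d+1)}\}\le2(t+b).
\]
Thus $\big|\|f\|_n^2-t^2\big|\le C(tb+b^2)$. By \eqref{eq:root} and \eqref{eq:omegaprop}, the proposition holds for pairs in $\DC$.

\emph{Step 4: arbitrary functions and subgradients.} By density, Lemma \ref{lem:rock} and the continuity of $\omega_n$, the inequality extends to all $\varphi,\psi\in\CC_1$ that are differentiable at the sample points. These points are almost surely distinct.

Now let $\varphi\in\CC_1$ be arbitrary, with chosen subgradients $\xi_k$ at $X_k$. Put $H(x)=\sqrt{1+|x|^2}$ and $\varphi_\eta=(1-\eta)\varphi+\eta H$ for $0<\eta<1$. Let $\ell_k$ be the affine function that supports $\varphi_\eta$ at $X_k$ with slope $(1-\eta)\xi_k+\eta\nabla H(X_k)$. Strict convexity gives $\ell_l(X_k)<\ell_k(X_k)$ for $l\ne k$. Therefore
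\[
\max\{\varphi_\eta,\ \ell_1+\eta,\dots,\ell_n+\eta\}\in\CC_1
\]
equals $\ell_k+\eta$ near $X_k$. As $\eta\to0$, its gradient at $X_k$ tends to $\xi_k$, and by Lemma \ref{lem:rock} its gradient tends to $\nabla\varphi$ in $L^2(\sigma)$. Treat $\psi$ in the same way and pass to the limit.
\end{proof}

\section{Embedding Description and Regularity Results}

A measure $\nu$ is represented by the vector $n^{-1/2}(\nabla\psi(X_k))_{k\le n}\in\R^{nd}$, where $\psi$ is an ICNN whose gradient approximates $T_\sigma^\nu$. The Euclidean distance between two such vectors is
\[
\Wh(\psi_1,\psi_2)=\|\nabla\psi_1-\nabla\psi_2\|_n,
\]
which is the quantity $\widehat W_{2,\sigma}^{\mathrm{LOT,NN}}$ of \cite{MMC}. For $g(x)=cx+a$ in $\EC$, write $\psi_g=c\psi+\langle a,\cdot\rangle$. If $\psi$ is an ICNN with a linear output layer, then $\psi_g$ is an ICNN that differs from it only in that layer. Below, $c_i$ is the scale factor of $g_i$.

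\begin{theorem}\label{thm:main}
Let $\sigma\in\PC_2(\R^d)$ have a density, and let $n\ge1$ and $\delta\in(0,1)$.
\begin{enumerate}[label=(\roman*)]
\item Let $\mu$ be any probability measure whose support has diameter $\rho<\infty$, and let $\epsilon>0$. There is one ICNN $\psi$, independent of the sample, such that $\|\nabla\psi_g-T_\sigma^{g_\sharp\mu}\|_\sigma\le c\epsilon$ for every $g(x)=cx+a$ in $\EC$. With probability at least $1-\delta$, for all $g_1,g_2\in\EC$,
\[
\big|W_2(g_{1\sharp}\mu,g_{2\sharp}\mu)-\Wh(\psi_{g_1},\psi_{g_2})\big|\le|c_1-c_2|\left(\epsilon+C\rho\sqrt{\frac{\log(2/\delta)}n}\right),
\]
where $C$ is an absolute constant.

\item Assume \eqref{eq:A}. With probability at least $1-\delta$, the following holds simultaneously for all $R>0$, all $\mu_i\in\PC_2(\R^d)$ and $g_i\in\EC$ such that $\nu_i=g_{i\sharp}\mu_i$ is supported in $B_R$, and all $\psi_i\in\CC_R$, $i=1,2$. Set
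\[
W=W_2(\nu_1,\nu_2),\qquad\Gamma=\sqrt{c_1c_2}\;\WL(\mu_1,\mu_2),\qquad\epsilon=\sum_{i=1}^2\|\nabla\psi_i-T_\sigma^{\nu_i}\|_\sigma.
\]
Then, with $\omega_n$ as in \eqref{eq:omega} and $C$ depending only on $d,M,q$,
\[
\big|W-\Wh(\psi_1,\psi_2)\big|\le\min\Big\{\Gamma,\frac{\Gamma^2}{2W}\Big\}+C\epsilon+CR\left(\omega_n\Big(\frac WR\Big)+\sqrt{\frac{\log(2/\delta)}n}\right).
\]
The minimum is read as $\Gamma$ if $W=0$. It can be omitted if $W$ is replaced by $\WL(\nu_1,\nu_2)$ on the left side.
\end{enumerate}
\end{theorem}

\noindent\textbf{Remark (shifts and scalings):} The proof in \cite{MMC} uses the bound $R$ in the form $\operatorname{supp}(g_{i\sharp}\mu)\subset B_R$. In that case $|c_1-c_2|\rho\le2R$. Since $\epsilon$ is arbitrary, part (i) gives \eqref{eq:old} up to an absolute constant, without a density for $\mu$ or a Lipschitz bound on $T_\sigma^\mu$. Part (ii) with $\mu_1=\mu_2$ has $\Gamma=0$ and allows the template and both networks to depend on the sample. By Proposition \ref{prop:icnn}, ICNNs in $\CC_R$ can make its term $\epsilon$ arbitrarily small.

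\medskip
\noindent\textbf{Remark (perturbations):} Let $\sigma$ be isotropic and log-concave, let $\mu_1,\mu_2$ be supported in $B_1$, and put $\gamma=W_2(\mu_1,\mu_2)$. Corollary 5 of \cite{WW} states that $\WL(\mu_1,\mu_2)\le17d^{2/3}\gamma^{1/3}$. The first term in (ii) is then at most
\[
C\min\big\{\sqrt{c_1c_2}\,\gamma^{1/3},\ c_1c_2\,\gamma^{2/3}/W\big\}.
\]
A perturbed map $h_i$ as in \cite{MMC} corresponds to $\mu_i=(g_i^{-1}\circ h_i)_\sharp\mu$, for which $W_2(\mu_i,\mu)\le\|h_i-g_i\|_\mu/c_i$.

The exponent $2/3$ is optimal. For $\sigma$ uniform on $[-\sqrt3,\sqrt3]^d$, Proposition 7 of \cite{WW} gives pairs in $B_1$ with $\gamma\to0$ and $\WL(\mu_1,\mu_2)^2\ge\gamma^{2/3}/C$. Shift $\mu_2$ by a unit vector. Then $W\to1$, and Lemma \ref{lem:defect} gives $\WL(\nu_1,\nu_2)-W\ge\gamma^{2/3}/C'$ for small $\gamma$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
In part (i), let $K$ be the convex hull of the support of $\mu$. By Proposition \ref{prop:icnn}, choose $\psi$ with subgradients in $K$ and $\|\nabla\psi-T_\sigma^\mu\|_\sigma\le\epsilon$. The accuracy of $\psi_g$ follows from $T_\sigma^{g_\sharp\mu}=g\circ T_\sigma^\mu$. Put $\mu_i=\mu$, $\nu_i=g_{i\sharp}\mu$ and $\psi_i=\psi_{g_i}$.

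In both parts, write $W=W_2(\nu_1,\nu_2)$, $V=\WL(\nu_1,\nu_2)$ and $D=\|\nabla\psi_1-\nabla\psi_2\|_\sigma$. We split the error as in \cite{MMC}:
\[
|W-\Wh|\le\underbrace{V-W}_{\text{(a) linearization}}+\underbrace{|V-D|}_{\text{(b) networks}}+\underbrace{|D-\Wh|}_{\text{(c) sampling}}.
\]
\begin{enumerate}[label=(\alph*)]
\item Lemma \ref{lem:defect} gives $0\le V^2-W^2\le\Gamma^2$. Hence $V-W\le\min\{\Gamma,\Gamma^2/(2W)\}$. In part (i) this term vanishes.

\item In part (ii), $|V-D|\le\epsilon$ by the triangle inequality. In part (i), the fields $\nabla\psi_1-\nabla\psi_2$ and $T_\sigma^{\nu_1}-T_\sigma^{\nu_2}$ differ by $(c_1-c_2)(\nabla\psi-T_\sigma^\mu)$. Thus $|V-D|\le|c_1-c_2|\epsilon$.

\item In part (ii), apply Proposition \ref{prop:uniform}. It remains to check that
\[
R\,\omega_n(D/R)\le2R\,\omega_n(W/R)+2\epsilon.
\]
If $\epsilon\le W/2$, then $D\ge V-\epsilon\ge W/2$, and the first inequality in \eqref{eq:omegaprop} suffices. If $\epsilon>W/2$, the second one gives
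\[
R\,\omega_n(D/R)\le Rn^{-1/(d+1)}\le\max\{2\epsilon,\ R\,\omega_n(W/R)\}.
\]

In part (i), we may assume $\rho>0$. Put $Y=\nabla\psi$, $c=c_1-c_2$ and $a=a_1-a_2$, and let
\[
m=\sigma Y,\qquad v=\|Y-m\|_\sigma,\qquad\hat m=\sigma_nY,\qquad\hat v=\|Y-\hat m\|_n.
\]
Then $D$ and $\Wh$ are the Euclidean norms of $(cm+a,cv)$ and $(c\hat m+a,c\hat v)$ in $\R^{d+1}$. Consequently
\[
|D-\Wh|\le|c|\big(|\hat m-m|+|\hat v-v|\big)\le|c|\Big(2|\hat m-m|+\big|\|Y-m\|_n-v\big|\Big).
\]
The last bracket does not depend on $g_1,g_2$. Since $Y$ takes values in $K$, we have $\E|\hat m-m|\le\rho/\sqrt n$, and changing one sample point moves $\hat m$ by at most $\rho/n$. McDiarmid's inequality gives $|\hat m-m|\le C\rho\sqrt{\log(2/\delta)/n}$ with probability at least $1-\delta/2$. Inequality \eqref{eq:single}, applied to $f=|Y-m|/\rho$, gives the same bound for the other term.\qedhere
\end{enumerate}
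\end{proof}

\subsection{Preserving Class Separation}

The classifier in \cite{MMC} is linear in the sampled gradients, while the separability results that motivate it \cite{MC} are stated in $L^2(\sigma)$. Uniformity lets us pass from the second setting to the first for classes of any cardinality or dimension.

\begin{corollary}\label{cor:sep}
Assume \eqref{eq:A}. With probability at least $1-\delta$, the following holds for all nonempty families $\AC_+,\AC_-$ of measures supported in $B_R$. Suppose that some $w$ with $\|w\|_\sigma=1$ and some $b\in\R$ satisfy
\[
\pm\Big(\int\langle w,T_\sigma^\nu\rangle\,d\sigma-b\Big)\ge\Delta\qquad(\nu\in\AC_\pm).
\]
Let $\psi_\nu\in\CC_R$ satisfy $\|\nabla\psi_\nu-T_\sigma^\nu\|_\sigma\le\epsilon$, and assume that
\[
\Delta':=\Delta-\epsilon-CR\Big(n^{-1/(d+1)}+\sqrt{\log(2/\delta)/n}\Big)>0.
\]
Then there are $b'\in\R$ and $w_1,\dots,w_n\in\R^d$ with $\frac1n\sum_k|w_k|^2=1$ such that
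\[
\pm\Big(\frac1n\sum_{k=1}^n\langle w_k,\nabla\psi_\nu(X_k)\rangle-b'\Big)\ge\Delta'\qquad(\nu\in\AC_\pm).
\]
\end{corollary}

\begin{proof}
Let $K_\pm\subset\R^{nd}$ be the convex hull of the sampled gradients of $\AC_\pm$. A point of $K_\pm$ lists subgradients, at the sample points, of a convex combination $\psi_\pm\in\CC_R$ of the functions $\psi_\nu$, $\nu\in\AC_\pm$. Pairing with $w$ shows that $\|\nabla\psi_+-\nabla\psi_-\|_\sigma\ge2(\Delta-\epsilon)$. By Proposition \ref{prop:uniform}, $K_+$ and $K_-$ are at distance at least $2\Delta'$ in the norm $\|\cdot\|_n$. Their closures are compact and convex. The hyperplane that perpendicularly bisects a shortest segment between them has the required margin.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We now show that the sampling rate cannot be improved. In this section $c$ and $C$ are positive constants that depend only on $\sigma$. For $\psi_i\in\CC_1$ we put $\nu_i=(\nabla\psi_i)_\sharp\sigma$, so that $\nabla\psi_i$ is the exact transport map to $\nu_i$.

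\begin{theorem}\label{thm:lower}
Let $d\ge2$. Suppose that the density of $\sigma$ is bounded, and is bounded below by a positive constant on some ball.
\begin{enumerate}[label=(\roman*)]
\item For any $x_1,\dots,x_n\in\R^d$ there are $\psi_1,\psi_2\in\CC_1$ that are differentiable and equal near every $x_k$, and for which $W_2(\nu_1,\nu_2)\ge cn^{-1/(d+1)}$.
\item Let $n\ge C$ and $n^{-1/(d+1)}\le t\le1/2$. With probability at least $3/4$ there are $\psi_1,\psi_2\in\CC_1$, differentiable at the sample points, such that
\[
ct\le\WL(\nu_1,\nu_2)\le Ct,\qquad\big|\WL(\nu_1,\nu_2)-\Wh(\psi_1,\psi_2)\big|\ge c(nt)^{-1/d}.
\]
If $\sigma$ is uniform on a ball, $\nu_2$ can be taken to be a scaling of $\nu_1$, so that $\WL(\nu_1,\nu_2)=W_2(\nu_1,\nu_2)$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Remark:} By Proposition \ref{prop:icnn}, these errors persist for ICNNs with arbitrarily small $\epsilon$. Part (i) shows that no choice of points or weights improves the rate $n^{-1/(d+1)}$, in Proposition \ref{prop:uniform} or in Corollary \ref{cor:sep}. Part (ii) shows that, for $d\ge3$, $\omega_n(t)$ has the correct order throughout $n^{-1/(d+1)}\le t\le1/2$. For $d=2$ the worst-case rate $n^{-1/3}$ is sharp, but a logarithmic gap remains at larger distances.

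\begin{proof}
The substitution $\psi\mapsto\psi(x_0+r\,\cdot)/r$ preserves the values of gradients, so we may assume that the ball is $B_1$. Write $\theta_x=x/|x|$. In each part, $\alpha>0$ is a sufficiently small constant.

\medskip
\emph{(i)} Let $\eta=\alpha n^{-2/(d+1)}$. For $\rho$ uniform on $[1/4,1/2]$, the expected number of points $x_k$ in the shell $\{||x|-\rho|\le2\eta\}$ is at most $16\eta n$. Fix $\rho$ such that the number is at most $16\eta n$ and no $x_k$ has norm $\rho$.

Let $H(x)=|x|^2/2$ on $B_1$ and $H(x)=|x|-1/2$ elsewhere. Set $\varphi(x)=H(x)+(|x|-\rho)_+$, which belongs to $\CC_2$. For a unit vector $\theta$ let
\[
\ell_\theta(x)=\varphi(\rho\theta)+(\rho+\tfrac12)\langle\theta,x-\rho\theta\rangle+\eta.
\]
On $B_1$, direct computation gives
\[
\varphi(x)-\ell_\theta(x)=\tfrac12|x-\rho\theta|^2+\tfrac12\big||x|-\rho\big|+\tfrac12\big(|x|-\langle\theta,x\rangle\big)-\eta.
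\]
The set $U_\theta=\{\ell_\theta\ge\varphi\}$ is closed and convex. It contains $\rho\theta$ and misses the unit sphere, so it lies in $B_1$. By the formula, it lies in the shell and within distance $\sqrt{2\eta}$ of $\rho\theta$. The formula also shows that $\ell_\theta>\varphi$ on
\[
\big\{x:\ ||x|-\rho|\le\eta/4,\ |\theta_x-\theta|\le\sqrt\eta/2\big\},
\]
a set of $\sigma$-measure at least $c\eta^{(d+1)/2}$.

Choose at least $c\eta^{-(d-1)/2}$ unit vectors at mutual distances greater than $8\sqrt{2\eta}$. Their sets $U_\theta$ are disjoint. Since $16\eta n=16\alpha^{(d+1)/2}\eta^{-(d-1)/2}$, at least half of these sets contain no $x_k$. Let $\psi$ be the maximum of $\varphi$ and the functions $\ell_\theta$ belonging to these empty sets. Then $\psi\in\CC_2$, and $\psi=\varphi$ near every $x_k$.

We have $|\nabla\psi|=\rho+1/2$ on a set of measure at least $c\eta$. On the other hand, $|\nabla\varphi|\notin(\rho,\rho+1)$ almost everywhere. Every coupling of the two gradient laws therefore moves mass $c\eta$ by at least $1/2$. The functions $\psi_1=\varphi/2$ and $\psi_2=\psi/2$ prove (i).

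\medskip
\emph{(ii)} Let $\varphi(x)=F(|x|)$, where $F(0)=0$ and $F'(u)=\min\{1,(u-1+t^2)_+/t^2\}$. Let $\psi_2(x)=(|x|-1)_+$. Define
\[
S=\{1-t^2/2<|x|<1\},\qquad S'=\{1-3t^2/8\le|x|\le1-t^2/8\},
\]
and $A_x=(I+t^{-2}\theta_x\theta_x^\top)^{1/2}$. On $S$ we have $F'\ge1/2$ and $F''=t^{-2}$, so $\nabla^2\varphi(x)\succeq A_x^2/2$. We will perturb $\varphi$ near isolated sample points of $S'$.

\emph{Local perturbations.} Put $r=(\alpha/(nt))^{1/d}$. If $\alpha\le16^{-d}$, then $r\le t/16$. For $z\in S'$ let
\[
E_z=\{x:|A_z(x-z)|<r\},\qquad E_z'=\{x:|A_z(x-z)|<3r\}.
\]
Then $\sigma(E_z')\le Cr^dt=C\alpha/n$, with $C$ independent of $\alpha$. For $x\in E_z$,
\[
\big||x|-|z|\big|\le rt+r^2<t^2/8,\qquad|\theta_x-\theta_z|\le4r\le t/4.
\]
The first bound shows that $E_z\subset S$, and the second gives $A_z^2/2\preceq A_x^2\preceq2A_z^2$. In particular, $\nabla^2\varphi\succeq A_z^2/4$ on $E_z$. If $E_z$ meets $E_{z'}$, then $A_z^2\preceq4A_{z'}^2$, and the triangle inequality gives $z'\in E_z'$.

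Fix a smooth radial function $\zeta$ with compact support in the open unit ball and $\zeta(0)=1$. Choose $\kappa>0$, depending only on $d$, so that the gradient and Hessian of $\beta_z(y)=\kappa\langle y,\theta_z\rangle\zeta(y)$ have norm at most $1/4$. The function $b_z(x)=r^2\beta_z(A_z(x-z)/r)$ is supported in $E_z$ and satisfies
\[
\pm\nabla^2b_z\preceq A_z^2/4,\qquad|\nabla b_z|\le r/t,\qquad\langle\nabla b_z(z),\theta_z\rangle\ge\kappa r/t.
\]

\emph{Isolated points.} Let $J$ be the set of $k$ such that $X_k\in S'$ and $E'_{X_k}$ contains no other sample point. The number of sample points in $S'$ has mean $N=n\sigma(S')\ge cnt^2\ge cn^{(d-1)/(d+1)}$. By Chebyshev's inequality it is at least $N/2$ with probability at least $7/8$, once $n\ge C$. The expected number of these points with index outside $J$ is at most $C\alpha N$. By Markov's inequality that number is at most $N/4$ with probability at least $7/8$. Thus $|J|\ge cnt^2$ with probability at least $3/4$, and we work on this event.

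\emph{The resulting error.} The sets $E_{X_k}$, $k\in J$, are disjoint. With $b=\sum_{k\in J}b_{X_k}$, both functions $\varphi\pm b$ are therefore convex. They agree with $\varphi$ outside a compact set, so monotonicity of derivatives along lines places them in $\CC_1$. Let $G=\langle\nabla\varphi,\nabla b\rangle$. Then
\[
\sigma_nG\ge\frac{|J|}n\cdot\frac{\kappa r}{2t},\qquad|\sigma G|\le\frac{C\alpha|J|}n\cdot\frac rt.
\]
For small $\alpha$ this gives $(\sigma_n-\sigma)G\ge crt$. Since $\nabla\psi_2=0$ on the support of $b$,
\[
|\nabla(\varphi+b)-\nabla\psi_2|^2-|\nabla(\varphi-b)-\nabla\psi_2|^2=4G.
\]
One of the two choices $\psi_1=\varphi\pm b$ therefore satisfies $|\Wh^2-D^2|\ge crt$, where $D=\|\nabla\psi_1-\nabla\psi_2\|_\sigma=\WL(\nu_1,\nu_2)$.

The function $|\nabla\psi_1-\nabla\psi_2|$ is at most $1$ almost everywhere and vanishes outside $\{1-t^2\le|x|\le1\}$. It is at least $1/4$ on $\{1-3t^2/4<|x|<1-t^2/2\}$. Hence $ct\le D\le Ct$. Either $|\Wh-D|\ge r$, or else $\Wh+D\le Ct$ and so $|\Wh-D|\ge cr$. This is the required bound.

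Finally, if $\sigma$ is uniform on $B_1$, then $\nabla\psi_2$ vanishes $\sigma$-almost everywhere and, almost surely, at the sample points. Replacing $\psi_2$ by $\psi_1/2$ halves both $D$ and $\Wh$, and makes $\nu_2$ a scaling of $\nu_1$.
\end{proof}

\end{document}
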